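\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Question}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\kk}{k_{\tt key}}
\newcommand{\ka}{k_{\tt add}}
\newcommand{\ks}{k_{\tt msg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Non-Linear Mixing Can Approach the Non-Secure Key-Capacity at Exponentially Shorter Blocklength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\em key-dissemination} problem of Langberg and Effros, the terminals of a noiseless network must agree, with zero error, on a uniform key that may be any mixture of the randomness generated at $r$ sources.
Without an eavesdropper, linear mixing is known to be useless: it can be replaced by multicast of source bits at the same rate and the same blocklength.
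This work shows how badly that statement fails for non-linear mixing.
The capacity is unaffected, but the blocklength needed to approach it can drop exponentially.
For every integer $C\ge2$ we give networks of capacity $C$, with $2^{\Theta(r)}$ terminals, on which multicast, linear codes, and 2-stage decoding are confined to rate 1 at every blocklength below $r/C$.
With non-linear mixing, the optimal rate of these networks jumps from exactly 1 to at least $(1-\eps)C$ at blocklength $\log r-\log\log r\pm O_{C,\eps}(1)$.
For a two-parameter family containing these networks, we determine the first blocklength at which the rate exceeds 1, up to an absolute additive constant.
We also show that at each fixed blocklength $n\ge16$, the largest factor that mixing can gain over multicast in a non-secure network is $\Theta(r)$.
\end{abstract}

\section{Introduction}

A {\em key-dissemination} protocol \cite{LE22} delivers one uniformly distributed key $K$ to all terminals of a noiseless network.
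The sources hold independent randomness, and the terminals are not asked to recover any of it. The key may be an arbitrary {\em mixture} of what the sources hold.
Against an eavesdropper, this freedom can raise the capacity.

This work concerns the {\em non-secure} case, in which there is no eavesdropper.
Langberg and Effros \cite{LE22} prove that linear mixing gives no advantage in this case.
Their proof turns a linear key-dissemination code into an ordinary multicast code and preserves both rate and blocklength.
They leave open whether non-linear mixing helps.
A short entropy argument, included below, shows that it does not raise the capacity.
That argument, however, discards the given code and builds a new one of unrestricted blocklength.
Our subject is whether the increase in blocklength is necessary, and how large it must be.

A simple example shows that something is lost.
Let each of $r$ sources send one bit to a hub.
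For every pair of sources there is a terminal that hears the other $r-2$ sources directly and receives one bit from the hub.
No two source bits can be multicast, since some terminal would need both from the hub.
Now list $\{0,1\}^r$ by increasing Hamming weight, cut the list into $2^k\le\sqrt r/3$ equal intervals, and let $K$ be the interval containing the source vector.
Each terminal knows the weight up to three consecutive values, and each weight has probability at most $1/\sqrt r$.
The terminal is therefore left with at most two candidates for $K$, and the hub's bit selects between them.
Mixing thus delivers $\frac12\log r-O(1)$ bits where multicast delivers one.

\subsection{Related work}

Work following \cite{LE22} treats several keys \cite{LE23}, eavesdropping nodes \cite{LE24,SL26a}, and adversarial errors \cite{SL26b}.
The advantages shown there for not reconstructing the sources involve either an adversary or several terminal sets.
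We are not aware of an earlier such advantage for a single key with no adversary.

The alphabet size needed for multicast of given messages is studied, e.g., in \cite{LL04}, and non-linear multicast codes are known to succeed over some alphabets on which linear codes fail \cite{DFZ04}.
Gaps between linear and non-linear codes also arise in index coding \cite{LS09} and in network function computation \cite{AFKZ}.
In these problems the decoded information is prescribed and the non-linearity lies in the coding operations.
Here the gain lies in the choice of {\em what} is decoded. Our bound for multicast holds even if all nodes perform arbitrary non-linear operations.

Our networks lead to partitions of a product space into small parts, such that each axis-parallel face of a given dimension meets few parts.
The closest geometric notion is that of a {\em secluded partition} of Euclidean space, in which each small ball meets few parts \cite{VW23}.
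Our main constructions adapt the low-multiplicity random coverings of Erd\H{o}s and Rogers \cite{ER62}. The ordering of the cube by weight goes back to Harper \cite{Harper}.
Our general converse uses Talagrand's induction method \cite{Tal}.
The idea of reaching a set by freeing a random collection of coordinates appears in work on influential coalitions, e.g., \cite{FHHHZ}, and in a recent concentration theorem of Gillott \cite{Gil}.
Concentration of measure is used in \cite{MPR} to find a coalition of voters that can force every outcome.

\subsection{Main questions and results addressed in this work}

Two questions guide the study. Both refer to zero-error key-dissemination without an eavesdropper.

\begin{question}\label{q:soon}
{\bf How soon does mixing help?} At what blocklength does a mixed key first outperform source bits, and at what blocklength does it come close to capacity?
\end{question}

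\begin{question}\label{q:much}
{\bf How much does mixing help?} At a given blocklength, by what factor can a key be longer than the longest multicast message?
\end{question}

We summarize the answers here and state them formally in Section~\ref{sec:results}.
Let $\cI_{r,t}$ be the network of the example above with pairs replaced by sets of $t$ sources. Its capacity is $r/t$.

\subsubsection{A sharp threshold}
On $\cI_{r,t}$, multicast, linear codes, and the 2-stage decoders of \cite{LE22} have rate at most 1 at every blocklength below $t$.
When $t=r/C$ for a fixed integer $C\ge2$, general codes also have rate at most 1 up to blocklength $\log r-\log\log r-O(1)$.
A constant number of additional bits per edge then brings the rate to $(1-\eps)C$.
This is our main result, Theorem~\ref{thm:jump}.

\subsubsection{Other cut sizes}
For all $t\le r/2$, the first blocklength at which the rate on $\cI_{r,t}$ exceeds 1 is $\log w-\log\log w\pm O(1)$, where $w=2+t^2/r$ (Theorem~\ref{thm:onset}).

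\subsubsection{All hub networks}
The source sets and hub-to-terminal capacities in the example may be chosen arbitrarily.
Over all such networks, the worst-case blocklength needed for a fixed fraction of capacity is $\Theta(r)$ for multicast and $\Theta(\log r)$ with mixing (Theorem~\ref{thm:hub} and Corollary~\ref{cor:hub}).

\subsubsection{The largest gain}
For Question~\ref{q:much}, the gain is below $2r$ in every non-secure network.
At each fixed blocklength $n\ge16$, it is $\Omega(r)$ on networks of size polynomial in $r$ (Theorem~\ref{thm:gain}).

\section{Model}\label{sec:model}

We use the model of \cite{LE22} with no eavesdropped edges.
We write $[r]=\{1,\dots,r\}$, and $\log$ is to base 2.

\vspace{2mm}\noindent
{\bf Instances and codes:}
An instance $\cI$ is an acyclic directed network with edge capacities, sources $s_1,\dots,s_r$, and a nonempty set of terminals, none of which is a source.
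At blocklength $n$, an edge of capacity $c$ carries one of $\lfloor2^{cn}\rfloor$ messages, computed from the information available at its tail.
Source $s_i$ uses a finite string $X_i\in\Omega_i$ of uniform bits, whose length is chosen by the code.
The strings are independent, and we set $X=(X_1,\dots,X_r)$ and $\Omega=\prod_i\Omega_i$.

\vspace{2mm}\noindent
{\bf Key length:}
A {\em key} is a uniformly distributed function $K$ of $X$ that every terminal decodes with zero error.
Its length $H(K)$ is an integer, as $|\Omega|$ is a power of 2, and its rate is $H(K)/n$.
We compare three quantities.
\begin{itemize}
\item $\kk(\cI,n)$ is the largest length of a key at blocklength $n$.
\item $\ks(\cI,n)$ is the largest length of a key that consists of source bits. This is ordinary multicast.
\item $\ka(\cI,n)$ is the largest length of an {\em additive} key. A key is additive if it is a function of a variable $M=\sum_i\phi_i(X_i)$ that every terminal can decode, where each $\phi_i$ maps $\Omega_i$ onto a subgroup $\Gamma_i$ of one finite abelian group. The edge functions are unrestricted.
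\end{itemize}
Multicast and linear codes produce additive keys.
So does 2-stage decoding \cite{LE22}, in which all terminals recover the same source bits and then apply an arbitrary function to them.
In particular, $\ks\le\ka\le\kk$.
The {\em key-capacity} $C(\cI)$ is $\sup_n\kk(\cI,n)/n$.

\vspace{2mm}\noindent
{\bf Hub networks:}
Let $\cT$ be a family of subsets of $[r]$ whose union is $[r]$, and let $c_T$ be a positive integer for each $T\in\cT$.
The corresponding {\em hub network} has a hub $h$ and a terminal $d_T$ for each $T\in\cT$.
There is an edge of capacity 1 from every source to $h$, an edge of capacity 1 from $s_i$ to $d_T$ whenever $i\notin T$, and an edge of capacity $c_T$ from $h$ to $d_T$.
In $\cI_{r,t}$, the family $\cT$ consists of all $\binom rt$ sets of size $t$, and every $c_T$ is 1.

For $x\in\Omega$, the {\em $T$-face} through $x$ is the set $\{y\in\Omega: y_i=x_i\text{ for all }i\notin T\}$.

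\section{Formal statement of results}\label{sec:results}

We first record the elementary fact that sets the target for short codes.

\begin{claim}[Capacity]\label{cl:cap}
For every non-secure instance, $C(\cI)=\sup_n\ks(\cI,n)/n$. For a hub network,
\begin{equation}\label{eq:lp}
C(\cI)=\max\Big\{\sum_{i}R_i:\ 0\le R_i\le1,\ \ \sum_{i\in T}R_i\le c_T\ \text{ for all }T\in\cT\Big\},
\end{equation}
and $\ks(\cI,n)\ge nC(\cI)-r$.
In particular, $C(\cI_{r,t})=r/t$, and multicast attains this rate at blocklength $t$.
\end{claim}

Rate 1 is always achievable on a hub network, by routing the bits of one source.
The next theorem gives ranges in which nothing better is possible.

\begin{theorem}[Converses]\label{thm:conv}
Let $1\le t\le r$ and $n\ge1$.
\begin{enumerate}
\item[(a)] If $n<t$, then $\ka(\cI_{r,t},n)=n$.
\item[(b)] If $3r(2^n+1)(n+1)\le t^2$, then $\kk(\cI_{r,t},n)=n$.
\end{enumerate}
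\end{theorem}

For $w\ge2$, let $\tau(w)=\log w-\log\log w$.
Up to an absolute additive constant, $\tau(w)$ is the least $n$ with $n2^n\ge w$.

\begin{theorem}[Sharp threshold]\label{thm:jump}
Fix an integer $C\ge2$ and $\eps\in(0,1)$.
Let $r$ be a sufficiently large multiple of $C$, and let $\cI=\cI_{r,r/C}$, which has capacity $C$. Then
\begin{align*}
\ka(\cI,n)&=n &&\text{for all } n<r/C,\\
\kk(\cI,n)&=n &&\text{for all } n\le\tau(r)-2\log C-2,\\
\kk(\cI,n)&\ge(1-\eps)Cn &&\text{for all } n\ge\tau(r)+2\log(1/\eps)+5 .
\end{align*}
\end{theorem}

Hence any transformation of key-dissemination codes into multicast codes that retains a constant fraction of the rate must, on some instances, increase the blocklength exponentially.

Theorem~\ref{thm:conv}(b) is also tight when $t$ is much smaller than $r$.

\begin{theorem}[First blocklength with rate above 1]\label{thm:onset}
Let $1\le t\le r/2$.
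The least $n$ with $\ka(\cI_{r,t},n)>n$ is $t$.
The least $n$ with $\kk(\cI_{r,t},n)>n$ is
$$
\tau(2+t^2/r)\pm O(1),
$$
where the implied constant is absolute.
\end{theorem}

\begin{theorem}[All hub networks]\label{thm:hub}
For every hub network $\cI$ with $r$ sources and every $n\ge1$,
$$
\kk(\cI,n)\ge C(\cI)\big(n-\log(16nr)\big)-2 .
$$
\end{theorem}

\begin{corollary}\label{cor:hub}
Fix $\eps\in(0,1)$.
In the worst case over hub networks with $r$ sources, the least blocklength that achieves rate at least $(1-\eps)C(\cI)$ is $\Theta(r)$ for multicast and for additive keys, and $\Theta(\log r)$ for general keys.
\end{corollary}

\begin{theorem}[Largest gain]\label{thm:gain}
Every non-secure instance with $r$ sources satisfies
$$
\kk(\cI,n)<r\big(\ks(\cI,n)+1\big).
$$
For all $n\ge16$ and $r\ge n+1$, the instance $\cI=\cI_{r,n+1}$ satisfies
$$
\ks(\cI,n)=\ka(\cI,n)=n\qquad\text{and}\qquad\kk(\cI,n)\ge\lfloor r/5\rfloor .
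$$
\end{theorem}

\section{Proofs}

We begin with the ideas.
On a hub network, a key is a balanced partition of $\Omega$ for which every $T$-face meets at most $2^{nc_T}$ parts.
To approach capacity on $\cI_{r,t}$, each source should contribute about $n/t$ bits to the key.
When $n<t$ this is less than one bit, which an additive key cannot arrange.
A general key can. Its parts are cut from random product sets, and a source contributes a fraction of a bit to a part by avoiding a small share of its alphabet.
Such a set is only moderately more likely to meet a face than to contain a given point, so a random covering by these sets has few members on every face.
For the converse, we free a random collection of coordinates and show that any part can then be reached by freeing a few more. One face therefore collects many parts.

Throughout, $\mu$ is the uniform measure on $\Omega$.
The first three claims refer to a hub network at blocklength $n$.

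\begin{claim}[Faces]\label{cl:face}
A function of $X$ that $d_T$ can decode takes at most $2^{nc_T}$ values on each $T$-face.
Conversely, let $\Omega=[b]^r$, where $2\le b\le2^n$ is a power of 2.
If a function on $\Omega$ takes at most $2^{nc_T}$ values on each $T$-face, for all $T\in\cT$, then some code delivers it to all terminals.
\end{claim}

\begin{IEEEproof}
On a $T$-face, the messages sent directly from the sources to $d_T$ are constant, so only the hub's message varies.
For the converse, each source sends $X_i$ on all its edges.
Both $h$ and $d_T$ then know the $T$-face through $X$, and $h$ knows $X$.
The hub sends the position of the true value in the list of values taken on that face.
\end{IEEEproof}

In the next two claims, $\Omega=[b]^r$ with $b$ as in Claim~\ref{cl:face}.

\begin{claim}[Exact uniformity]\label{cl:flat}
Let $0<p\le1$, and let $W$ be a function on $\Omega$ each of whose values has probability at most $p$.
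If $W$ takes at most $2^{nc_T-1}$ values on each $T$-face, for all $T\in\cT$, then $\kk(\cI,n)\ge\lfloor\log(1/p)\rfloor$.
\end{claim}

\begin{IEEEproof}
Let $k=\lfloor\log(1/p)\rfloor$. As $2^k\le1/p\le|\Omega|$ and $|\Omega|$ is a power of 2, $2^k$ divides $|\Omega|$.
List $\Omega$ so that points with equal $W$ are consecutive, and cut the list into $2^k$ equal intervals.
The index $K$ of the interval is uniform.
A level set of $W$ is no longer than one interval, so it meets at most two intervals.
Hence $K$ takes at most $2^{nc_T}$ values on each $T$-face, and Claim~\ref{cl:face} applies.
\end{IEEEproof}

\begin{claim}[Random covering]\label{cl:cover}
Let $A$ be a random subset of $\Omega$ such that $\mu(A)=p>0$ always, and $\Pr[x\in A]=p$ for every $x$. Set $\ell=\ln(1/p)+2$.
Let $\cF$ be a family of subsets of $\Omega$, each with a positive integer $L_F$.
Assume that, for all $T\in\cT$, each $T$-face lies in some $F\in\cF$ with $L_F\le2^{nc_T-1}$.
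Assume also that each $F\in\cF$ satisfies $\Pr[A\cap F\ne\emptyset]\le p\,g_F$ for some $g_F>0$ with
\begin{equation}\label{eq:cover}
L_F\log\frac{L_F}{e\,\ell\,g_F}\ \ge\ \log|\cF|+1 .
\end{equation}
Then $\kk(\cI,n)\ge\lfloor\log(1/p)\rfloor$.
\end{claim}

\begin{IEEEproof}
Draw $N=\lfloor\ell/p\rfloor$ independent copies $A_1,\dots,A_N$ of $A$, so that $\ell-1\le Np\le\ell$.
The set of points in no copy has expected measure $(1-p)^N\le e^{1-\ell}=p/e$.
Its measure therefore exceeds $p$ with probability at most $1/e$.
By \eqref{eq:cover}, the probability that $L_F$ or more copies meet a given $F\in\cF$ is at most
$$
\binom N{L_F}(p\,g_F)^{L_F}\le\Big(\frac{e\,\ell\,g_F}{L_F}\Big)^{L_F}\le\frac1{2|\cF|}.
$$
Since $1/e+1/2<1$, some outcome avoids all these events. Fix one.
Let $W(x)$ be the least $j$ with $x\in A_j$, and let $W(x)=0$ if there is none.
Every value of $W$, including 0, has probability at most $p$.
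On each $F\in\cF$, $W$ takes at most $(L_F-1)+1$ values.
Claim~\ref{cl:flat} completes the proof.
\end{IEEEproof}

We will also use the following estimate.
If $Z$ is a uniform $m$-subset of a set of size $v$, $Y$ is a fixed subset of that set, and $\theta\ge0$, then
\begin{equation}\label{eq:mgf}
\E\,(1+\theta)^{|Z\cap Y|}=\sum_{U\subseteq Y}\theta^{|U|}\Pr[U\subseteq Z]\le\Big(1+\frac{\theta m}v\Big)^{|Y|}\le e^{\theta m|Y|/v}.
\end{equation}

The last tool serves the converse.
For a nonempty $A\subseteq\Omega$, a point $x\in\Omega$, and $J\subseteq[r]$, let
$$
\delta_A(x,J)=\min_{y\in A}\big|\{i\notin J: y_i\ne x_i\}\big| .
$$
This is the Hamming distance from $x$ to $A$ when changes inside $J$ are free.

\begin{claim}[Distance with free coordinates]\label{cl:dist}
Let $\Omega$ be any product of $r$ finite sets, let $A\subseteq\Omega$ be nonempty, and let $0<\alpha<1$.
Draw $x$ from $\mu$ and, independently, put each $i\in[r]$ in $J$ independently with probability $\alpha$. Then
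$$
\E\,(1-\alpha)^{-\delta_A(x,J)}\le\frac1{\mu(A)},\qquad\text{and hence}\qquad
\E\,\delta_A(x,J)\le\frac1\alpha\ln\frac1{\mu(A)} .
$$
\end{claim}

\begin{IEEEproof}
Put $\lambda=1/(1-\alpha)$. We use induction on $r$, the case $r=0$ being trivial.
Write $x=(x',\omega)$ with $\omega\in\Omega_r$, let $J'=J\setminus\{r\}$, and let $\mu'$ be the uniform measure on the first $r-1$ coordinates.
Define
$$
A_\omega=\{y':(y',\omega)\in A\},\qquad P=\bigcup_\omega A_\omega,\qquad f(\omega)=\frac{\mu'(A_\omega)}{\mu'(P)}\in[0,1].
$$
If $r\in J$, then $\delta_A(x,J)=\delta_P(x',J')$.
If $r\notin J$, then $\delta_A(x,J)\le1+\delta_P(x',J')$, and also $\delta_A(x,J)\le\delta_{A_\omega}(x',J')$ when $A_\omega\ne\emptyset$.
With the convention $1/0=\infty$, the induction hypothesis gives
$$
\mu'(P)\,\E\,\lambda^{\delta_A}\le\alpha+(1-\alpha)\,\E_\omega\min\{\lambda,1/f(\omega)\}.
$$
For $f\in[0,1]$ we have $\min\{\lambda,1/f\}\le1+\lambda(1-f)$.
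Indeed, if $f\le1/\lambda$ the right side is at least $\lambda$, and otherwise $1/f=1+(1-f)/f\le1+\lambda(1-f)$.
Therefore
$$
\mu'(P)\,\E\,\lambda^{\delta_A}\le2-\E f\le\frac1{\E f}=\frac{\mu'(P)}{\mu(A)} ,
$$
which is the first assertion.
The second follows from Jensen's inequality and $\ln\lambda\ge\alpha$.
\end{IEEEproof}

\subsection*{{\bf Proof of Claim~\ref{cl:cap}:} Without an eavesdropper, the key-capacity equals the multicast capacity.}

We use the multi-source multicast theorem \cite{KM03,Ho06}.
It states that a nonnegative vector $(R_1,\dots,R_r)$ is in the closure of the source rates that linear codes can multicast if, for every $U\subseteq[r]$ and every terminal $d$, $\sum_{i\in U}R_i$ is at most the minimum capacity of a cut separating $\{s_i:i\in U\}$ from $d$.

Given a key $K$ at blocklength $n$, set $nR_i=I(K;X_i|X_{<i})$. Then $\sum_inR_i=H(K)$.
Let $U\subseteq[r]$, with complement $\bar U$.
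For $i\in U$, independence of the sources gives
$$
nR_i=I(K,X_{<i};X_i)\le I(K,X_{<i},X_{\bar U};X_i)=I(K;X_i|X_{<i},X_{\bar U}).
$$
Summing over $i\in U$ with the chain rule,
\begin{equation}\label{eq:chain}
n\sum_{i\in U}R_i\le I(K;X_U|X_{\bar U})=H(K|X_{\bar U}).
\end{equation}
Take any cut separating the sources in $U$ from a terminal.
That terminal's input, and hence $K$, is determined by $X_{\bar U}$ and the messages on the cut.
So $H(K|X_{\bar U})$ is at most $n$ times the capacity of the cut, and the multicast theorem proves the first assertion.

In a hub network, the edge $(h,d_T)$ separates the sources in $T$ from $d_T$. For $i\in T$, the edge $(s_i,h)$ separates $s_i$ from $d_T$.
Thus $(R_i)$ satisfies the constraints in \eqref{eq:lp}.
Conversely, for any vector satisfying them, $\lfloor nR_i\rfloor$ bits of $s_i$ can be routed to each $d_T$, through $h$ if $i\in T$ and directly otherwise.
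This proves \eqref{eq:lp} and the bound on $\ks$.
For $\cI_{r,t}$, averaging the constraints gives $\sum_iR_i\le r/t$. Equality holds at $R_i=1/t$, which needs no rounding when $n=t$.
\hfill$\blacksquare$

\subsection*{{\bf Proof of Theorem~\ref{thm:conv}:} On $\cI_{r,t}$, the optimal rate is 1 for additive keys if $n<t$, and for all keys if $3r(2^n+1)(n+1)\le t^2$.}

Only the upper bounds need proof.

(a) Let the terminals decode $M=\sum_i\phi_i(X_i)$, and write $\Gamma_U=\sum_{i\in U}\Gamma_i$.
On a $T$-face, $M$ ranges over a coset of $\Gamma_T$.
By Claim~\ref{cl:face}, $|\Gamma_U|\le2^n$ whenever $|U|\le t$.
Suppose that $|\Gamma_{[r]}|>2^n$.
Start from $U=\emptyset$ and, while $|\Gamma_U|\le2^n$, add an index $i$ with $\Gamma_i\not\subseteq\Gamma_U$.
Each step at least doubles $|\Gamma_U|$.
The process therefore ends with $|U|\le n+1\le t$ and $|\Gamma_U|>2^n$, a contradiction.
So $M$, and with it the key, takes at most $2^n$ values.

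(b) Suppose that some key is longer than $n$ bits. Truncating it, we may assume that it has length $n+1$.
Let $A_1,\dots,A_m$ be the preimages of $m=2^n+1$ distinct key values, so that $\mu(A_j)=2^{-(n+1)}$.
Draw $(x,J)$ as in Claim~\ref{cl:dist} with $\alpha=t/(2r)$. Then
$$
\E\Big[|J|+\sum_{j=1}^m\delta_{A_j}(x,J)\Big]\le\frac t2+\frac{2r}{t}\,m(n+1)\ln2\le\frac t2+\frac{2\ln2}3\,t<t .
$$
Fix $(x,J)$ for which the bracketed quantity is at most $t$, and choose $y^j\in A_j$ attaining $\delta_{A_j}(x,J)$.
The set $J$, together with all coordinates at which some $y^j$ differs from $x$, has at most $t$ elements.
Extend it to a set $T$ of size $t$.
The $T$-face through $x$ contains $y^1,\dots,y^m$, so the key takes at least $2^n+1$ values on it.
This contradicts Claim~\ref{cl:face}.
\hfill$\blacksquare$

\subsection*{{\bf Proof of Theorem~\ref{thm:jump}:} On $\cI_{r,r/C}$, the optimal rate jumps from 1 to at least $(1-\eps)C$ at blocklength $\tau(r)\pm O(1)$.}

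Let $t=r/C$. The first assertion is Theorem~\ref{thm:conv}(a).
In the range of the second, $2^n\le r/(4C^2\log r)$ and $n+1\le\log r$. So for large $r$,
$$
3r(2^n+1)(n+1)\le\frac{3r^2}{4C^2}+3r\log r\le t^2 ,
$$
and Theorem~\ref{thm:conv}(b) applies.

For the third, let $n_0=\lceil\tau(r)+2\log(1/\eps)+5\rceil$.
Running independent codes side by side adds their blocklengths and their key lengths.
Every $n\ge n_0$ is a sum of integers in $[n_0,2n_0)$, so we may assume that $n_0\le n<2n_0$.
Let $b$ be the power of 2 with $4/\eps\le b<8/\eps$, and set
$$
m=\big\lfloor(1-\eps/2)\,C(b-1)\,n\ln2\big\rfloor .
$$
For large $r$ we have $b\le2^n$ and $m\le r$.

Let $\Omega=[b]^r$. Choose a uniform $m$-subset $Z$ of $[r]$ and independent uniform symbols $z_i\in[b]$, and put
$$
A=\{x: x_i\ne z_i\text{ for all }i\in Z\}.
$$
This set meets the first requirement of Claim~\ref{cl:cover} with $p=(1-1/b)^m$.
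Since $m/b\le\ln(1/p)\le m/(b-1)$, we have $\ell\le Cn+2$ and, for large $r$,
$$
\lfloor\log(1/p)\rfloor\ge(1-\eps/2)(1-1/b)\,Cn-2\ge(1-3\eps/4)\,Cn-2\ge(1-\eps)\,Cn .
$$

It remains to check \eqref{eq:cover}.
Let $\cF$ be the family of all $T$-faces with $|T|=t$, and let $L_F=2^{n-1}$. Then $|\cF|\le(b+1)^r\le(9/\eps)^r$.
The $T$-face through $x$ meets $A$ exactly when $x_i\ne z_i$ for all $i\in Z\setminus T$.
By \eqref{eq:mgf}, this has probability
$$
p\cdot\E\Big(1+\frac1{b-1}\Big)^{|Z\cap T|}\le p\,e^{m/(C(b-1))}\le p\,2^{(1-\eps/2)n}.
$$
We may thus take $g_F=2^{(1-\eps/2)n}$.
By the choice of $n_0$, $L_F\ge16r/(\eps^2\log r)$. For large $r$,
$$
\log\frac{L_F}{e\,\ell\,g_F}\ge\frac{\eps n}2-1-\log\big(e(Cn+2)\big)\ge\frac\eps4\log r .
$$
The left side of \eqref{eq:cover} is therefore at least $4r/\eps$.
As $4/\eps-\log(9/\eps)>0.8$ for $0<\eps<1$, this exceeds $\log|\cF|+1$.
Claim~\ref{cl:cover} gives the required key.
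\hfill$\blacksquare$

\subsection*{{\bf Proof of Theorem~\ref{thm:onset}:} For $t\le r/2$, the rate on $\cI_{r,t}$ first exceeds 1 at blocklength $t$ for additive keys, and at $\tau(2+t^2/r)\pm O(1)$ for general keys.}

The assertion on additive keys follows from Theorem~\ref{thm:conv}(a) and Claim~\ref{cl:cap}.
Let $w=2+t^2/r$.
If $\kk(\cI_{r,t},n)>n$, then Theorem~\ref{thm:conv}(b) gives $n2^n=\Omega(w)$, so $n\ge\tau(w)-O(1)$.
For the matching construction, let $v=\lceil2^{13}w\rceil$.

Suppose first that $r<3v$, so that $\tau(r)\le\tau(w)+O(1)$.
If $r$ is below an absolute constant, multicast at blocklength $t$ suffices.
Otherwise, use the construction in the preceding proof on the first $r'=2\lfloor r/2\rfloor$ sources, with $C=2$ and $\eps=1/4$.
It gives a key of rate at least $3/2$ at a blocklength $n=\tau(r')+O(1)$.
This key takes at most $2^n$ values on every face with at most $r'/2$ free coordinates.
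Since $t\le r'/2$, Claim~\ref{cl:face} delivers it on $\cI_{r,t}$.

Now suppose that $r\ge3v$.
Let each source hold one bit, and form $v$ disjoint blocks of $B=\lfloor r/v\rfloor$ sources. Then $B\ge3$ and $B\ge r/(2v)$.
List $\{0,1\}^B$ by increasing Hamming weight and cut the list into 8 equal intervals.
Let the {\em level} $\psi_j(x)\in\{0,\dots,7\}$ be the index of the interval containing the $j$th block of $x$.
The levels are independent and uniform.

Consider a $T$-face, and call a block {\em heavy} if it contains more than $\sqrt B/16$ elements of $T$.
Since $t^2/r\le2^{-13}v$, the number of heavy blocks is at most
$$
16t/\sqrt B\le16\sqrt{2vt^2/r}\le v/4 .
$$
Let block $j$ be non-heavy, with $u$ elements of $T$.
If $u=0$, then $\psi_j$ is constant on the face.
Otherwise the weight of the block takes $u+1\le\sqrt B/8$ consecutive values on the face.
Each weight class has at most $2^B/\sqrt B$ points, so these classes occupy at most $2^B/8$ consecutive places in the list.
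In both cases, $\psi_j$ stays within two consecutive values.

Every $T$-face therefore lies in a set
$$
F=\{x:\psi_j(x)\in P_j\text{ for all }j\in[v]\},
$$
where $P_j=\{0,\dots,7\}$ for $j$ in a set $Y$ of size at most $v/4$, and $P_j$ is a pair of consecutive levels for $j\notin Y$.
Let $\cF$ be the family of all such sets. Then $|\cF|\le8^v$.

Let $n$ be the least integer with $n\ge64$ and $n2^{n-3}\ge3v+1$. Then $n=\tau(w)+O(1)$.
Put $m=n+1$, and note that $m\le v$ because $v\ge2^{14}$.
Choose a uniform $m$-subset $Z$ of $[v]$ and, for $j\in Z$, independent uniform cyclic intervals $Q_j$ of four residues modulo 8. Let
$$
A=\{x:\psi_j(x)\in Q_j\text{ for all }j\in Z\}.
$$
This set meets the first requirement of Claim~\ref{cl:cover} with $p=2^{-m}$, and $\ell=m\ln2+2\le n$.
The interval $Q_j$ meets a given pair of consecutive levels with probability $5/8$. By \eqref{eq:mgf},
$$
\Pr[A\cap F\ne\emptyset]\le(5/8)^m\,\E\,(8/5)^{|Z\cap Y|}\le\big(\tfrac58e^{3/20}\big)^m\le p\,(3/2)^m .
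$$
Take $L_F=2^{n-1}$ and $g_F=(3/2)^m$. For $n\ge64$,
$$
\log\frac{L_F}{e\,\ell\,g_F}\ge n-1-0.585(n+1)-\log(en)\ge\frac n4 .
$$
The left side of \eqref{eq:cover} is thus at least $n2^{n-3}\ge3v+1\ge\log|\cF|+1$.
Claim~\ref{cl:cover} gives a key of length $n+1$.
\hfill$\blacksquare$

\subsection*{{\bf Proof of Theorem~\ref{thm:hub}:} Every hub network satisfies $\kk(\cI,n)\ge C(\cI)(n-\log(16nr))-2$.}

Let $(R_i)$ be optimal in \eqref{eq:lp}, and let $C=C(\cI)$, so that $1\le C\le r$.
Set $\Delta=\log(16nr)$ and $\nu=n-\Delta$.
We may assume that $\nu>0$. Then $2^n>16nr$, which forces $n\ge7$.

Take $b=2^n$ and $a_i=\lceil b\,2^{-\nu R_i}\rceil\le b$.
Let $A$ be the product of independent uniform $a_i$-subsets of $[b]$, one for each source.
It meets the first requirement of Claim~\ref{cl:cover} with $p=\prod_i(a_i/b)$.
As $R_i\le1$, we have $b\,2^{-\nu R_i}\ge2^\Delta$, and so
$$
2^{-\nu C}\le p\le2^{-\nu C}(1+2^{-\Delta})^r\le2^{1-\nu C}.
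$$
It follows that $\lfloor\log(1/p)\rfloor\ge\nu C-2$ and that $\ell\le nr\ln2+2\le nr$.

Let $\cF$ consist of all $T$-faces with $T\in\cT$. Then $\log|\cF|\le r\log(b+1)\le r(n+1)$.
A $T$-face $F$ meets $A$ with probability
$$
\prod_{i\notin T}\frac{a_i}b=p\prod_{i\in T}\frac b{a_i}\le p\,2^{\nu c_T}.
$$
Take $L_F=2^{nc_T-1}$ and $g_F=2^{\nu c_T}$. Then
$$
\frac{L_F}{e\,\ell\,g_F}\ge\frac{2^{\Delta-1}}{e\,nr}=\frac8e>2
\qquad\text{and}\qquad
L_F>8nr\ge\log|\cF|+1 .
$$
So \eqref{eq:cover} holds, and Claim~\ref{cl:cover} completes the proof.
\hfill$\blacksquare$

\subsection*{{\bf Proof of Corollary~\ref{cor:hub}:} The worst-case blocklengths are $\Theta(r)$ and $\Theta(\log r)$.}

Recall that $C(\cI)\ge1$.
By Claim~\ref{cl:cap}, multicast achieves rate $(1-\eps)C(\cI)$ once $\eps n\ge r$.
By Theorem~\ref{thm:hub}, general keys achieve it once $\eps n\ge\log(16nr)+2$, which holds for some $n=O(\log r)$.
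For the lower bounds, take $\cI_{r,t}$ with $t=\lfloor(1-\eps)r/2\rfloor$.
The required rate is then at least 2, and Theorem~\ref{thm:onset} applies.
\hfill$\blacksquare$

\subsection*{{\bf Proof of Theorem~\ref{thm:gain}:} Always $\kk<r(\ks+1)$, while $\cI_{r,n+1}$ has $\ka=n$ and $\kk\ge\lfloor r/5\rfloor$ for $n\ge16$.}

Let $K$ be a key of length $k$ in any instance.
Summing \eqref{eq:chain} over the singletons $U=\{i\}$ gives $k\le\sum_iH(K|X_{[r]\setminus\{i\}})$.
So for some $i$ and some fixed values of the other sources, $K$ takes at least $2^{k/r}$ values as $X_i$ varies.
Let the other sources use these fixed values, and let $s_i$ encode $\lfloor k/r\rfloor$ message bits by values of $X_i$ that give distinct keys.
Every terminal recovers the message from $K$.
Hence $\ks\ge\lfloor k/r\rfloor$, which is the first assertion.

Now let $t=n+1\ge17$ and $\cI=\cI_{r,t}$.
Routing and Theorem~\ref{thm:conv}(a) give $\ks=\ka=n$.
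For the mixed key we use the Hamming weight as an address, as in the hidden weighted bit function \cite{Bryant}.
Let each source hold one bit, and take disjoint blocks $B_0,\dots,B_4$ of $\lfloor r/5\rfloor$ sources each. Define
$$
a(x)=\sum_ix_i\bmod5,\qquad W(x)=\big(a(x),\,x_{B_{a(x)}}\big).
$$
Each value of $W$ fixes a whole block, so it has probability at most $2^{-\lfloor r/5\rfloor}$.

Consider a $T$-face and a residue $j$.
The number of values of $W$ on the face with first entry $j$ is at most $2^{|T\cap B_j|}$.
It is also at most the number of points of the face with $a(x)=j$.
With $\zeta$ a primitive fifth root of unity, the latter number is at most
$$
\frac15\sum_{u=0}^4|1+\zeta^u|^t\le2^t\Big(\frac15+\cos^t\frac\pi5\Big)\le2^t\Big(\frac15+0.81^t\Big).
$$
Use the second bound for a block that maximizes $|T\cap B_j|$.
Use the first for the other four blocks, each of which contains at most $t/2$ elements of $T$.
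For $t\ge17$, the number of values of $W$ on the face is then at most
$$
2^t\Big(\frac15+0.81^t+4\cdot2^{-t/2}\Big)\le0.24\cdot2^t<2^{n-1}.
$$
Claim~\ref{cl:flat} gives a key of length $\lfloor r/5\rfloor$.
\hfill$\blacksquare$

\section{Conclusions}

In non-secure networks, the equivalence of key-dissemination and multicast proved for linear codes in \cite{LE22} extends to general codes at the level of capacity, but fails at finite blocklength.
On $\cI_{r,r/C}$, rates near capacity require an edge alphabet of size $2^{r/C}$ for additive keys, whereas size $\Theta(r/\log r)$ is necessary and sufficient for general keys.
At each fixed blocklength $n\ge16$, the largest possible gain from mixing is linear in the number of sources.

Some questions are not settled here.
When $t$ is much smaller than $r$, we locate the first blocklength at which the rate exceeds 1, but not the full rate curve from there to capacity.
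Our constructions use a node that hears every source, and we do not characterize the topologies on which mixing shortens codes.
Theorem~\ref{thm:conv}(b) relies on zero-error decoding, and the threshold may move if errors are allowed.
Finally, the codes that approach capacity come from random coverings, and explicit codes with the same blocklength remain to be found.

\begin{thebibliography}{99}

\bibitem{LE22} M.~Langberg and M.~Effros. Network coding multicast key-capacity. In {\em IEEE Information Theory Workshop}, 2022. arXiv:2202.03918.

\bibitem{LE23} M.~Langberg and M.~Effros. Multiple key-cast over networks. arXiv:2302.03524, 2023.

\bibitem{LE24} M.~Langberg and M.~Effros. Characterizing positive-rate key-cast (and multicast network coding) with eavesdropping nodes. 2024.

\bibitem{SL26a} R.~Sayyari and M.~Langberg. Secure (multiple) key-cast over networks: Multiple eavesdropping nodes. arXiv:2605.12209, 2026.

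\bibitem{SL26b} R.~Sayyari and M.~Langberg. Secret key-distribution over networks with node-based adversarial errors. arXiv:2606.19305, 2026.

\bibitem{LL04} A.~Rasala Lehman and E.~Lehman. Complexity classification of network information flow problems. In {\em ACM-SIAM Symposium on Discrete Algorithms}, 2004.

\bibitem{DFZ04} R.~Dougherty, C.~Freiling, and K.~Zeger. Linearity and solvability in multicast networks. {\em IEEE Transactions on Information Theory}, 50(10), 2004.

\bibitem{LS09} E.~Lubetzky and U.~Stav. Non-linear index coding outperforming the linear optimum. arXiv:0806.1919, 2008.

\bibitem{AFKZ} R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger. Linear codes, target function classes, and network computing capacity. arXiv:1101.0085, 2011.

\bibitem{VW23} J.~Vander Woude, P.~Dixon, A.~Pavan, J.~Radcliffe, and N.~V.~Vinodchandran. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837, 2023.

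\bibitem{ER62} P.~Erd\H{o}s and C.~A.~Rogers. Covering space with convex bodies. {\em Acta Arithmetica}, 7, 1962.

\bibitem{Harper} L.~H.~Harper. Optimal numberings and isoperimetric problems on graphs. {\em Journal of Combinatorial Theory}, 1(3), 1966.

\bibitem{Tal} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. {\em Publications Math\'ematiques de l'IH\'ES}, 81, 1995.

\bibitem{FHHHZ} Y.~Filmus, L.~Hambardzumyan, H.~Hatami, P.~Hatami, and D.~Zuckerman. Biasing Boolean functions and collective coin-flipping protocols over arbitrary product distributions. In {\em International Colloquium on Automata, Languages, and Programming}, 2019.

\bibitem{Gil} B.~Gillott. A generalisation of the concentration-of-measure phenomenon with applications to intersection problems. arXiv:2606.30351, 2026.

\bibitem{MPR} E.~Mossel, A.~D.~Procaccia, and M.~Z.~R\'acz. A smooth transition from powerlessness to absolute power. arXiv:1205.2074, 2012.

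\bibitem{KM03} R.~Koetter and M.~M\'edard. An algebraic approach to network coding. {\em IEEE/ACM Transactions on Networking}, 11(5), 2003.

\bibitem{Ho06} T.~Ho, M.~M\'edard, R.~Koetter, D.~R.~Karger, M.~Effros, J.~Shi, and B.~Leong. A random linear network coding approach to multicast. {\em IEEE Transactions on Information Theory}, 52(10), 2006.

\bibitem{Bryant} R.~E.~Bryant. On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication. {\em IEEE Transactions on Computers}, 40(2), 1991.

\end{thebibliography}

\end{document}
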